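# THE CRITICAL DISCOUNT FACTOR FOR INDEXABILITY OF BANDITS WITH RESPONSE DELAYS

Claude

*Autonomous unpublished manuscript*

This article determines when a response delay preserves Whittle indexability for all discounted Markov arms with bounded rewards. Delays are assumed independent of the outcomes. The main model is Kaplan's non-crossing process: each period, an independent copy of a nonnegative integer variable $\rho$ is drawn, and all pulls of age at least $\rho$ are answered. Over an infinite horizon with discount factor $\delta$, every arm is indexable if and only if
$$\delta^2\,P(\rho\ge2)\le(1-\delta)\bigl(1-\delta+\delta P(\rho=1)\bigr).$$
The criterion covers dependent and unbounded delays, and it answers a question of Caro and Yoo (2010). It also corrects their main theorem: for every constant delay of two or more periods, the guarantee holds exactly when $\delta\le1/2$. We further obtain the exact finite-horizon criterion for positive constant delays. Finally, bounded i.i.d. delays, which may cross over, guarantee infinite-horizon indexability at all discount factors exactly when they never exceed one period.

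## 1. INTRODUCTION

### 1.1. Motivation

A physician often treats the next patient before earlier patients have responded, and a retailer often reorders before earlier orders have produced sales. In both cases, an arm that is resting can change state because an old pull is answered. The allocation problem is therefore a restless bandit, and the index policy of Whittle [13] is available only when the arms are indexable.

Caro and Yoo [3] state that every Markov arm with bounded rewards is indexable at every discount factor $\delta<1$ if its delay is constant (their Theorem 1) or takes two adjacent values (their Theorem 2). They ask whether this extends to the dependent, non-crossing delays of Kaplan [7].

Those two theorems do not hold as stated. Section 4.2 gives a five-state counterexample and identifies the step that fails. We replace them with necessary and sufficient conditions, assuming throughout that delays are independent of outcomes.

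- **Kaplan's delays, infinite horizon (Theorem 1).** For every such delay process, we compute the largest discount factor at which all arms are indexable. It depends on only two probabilities. The result includes both of the cases treated in [3].
- **Constant delay, finite horizon (Theorem 2).** With delay $\ell\ge1$ and $N$ decisions, all arms are indexable exactly when $N\le\ell+1$ or $\delta+\dots+\delta^{N-1}\le1$.
- **Bounded i.i.d. delays, infinite horizon (Theorem 3).** With crossovers allowed, all arms are indexable at all discount factors exactly when the delay is at most one period.

Section 2 sets up the model and two reductions. Section 3 contains the theorems, Section 4 gives numerical illustrations, and Section 5 concludes.

### 1.2. Literature Review

Whittle [13] introduced indexability and showed that it can fail. Niño-Mora [9] developed sufficient conditions based on *marginal work*, the change in the discounted number of pulls caused by changing one action. Akbarzadeh and Mahajan [1, Prop. 2] give several general sufficient conditions, among them $\delta<1/2$. Their analysis also splits a resting policy at the time of its first pull. Our positive result uses marginal work and this splitting. What we add is a bound adapted to delays, together with a construction showing that the resulting range of $\delta$ cannot be enlarged.

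Eick [5] and Wang and Bickis [12] treat patient lifetimes as delayed responses, under conditions that amount to $\delta<1/2$ in discrete time (see [3, Sect. 1.2]). In their models the delay itself carries information, which is not so here. Niño-Mora [10] establishes indexability for a finite queue observed one period late. Guha, Munagala, and Pál [6] give approximation algorithms for Bayesian bandits with delayed feedback.

The closest work is Caro and Yoo [3], which the survey [11] lists among the established indexability results. We know of no published correction of it and no earlier exact criterion. Our description of Kaplan's process follows the inventory literature (Nahmias [8]; see also Ehrhardt [4]).

## 2. PROBLEM DESCRIPTION

### 2.1. Model Basics

A multiarmed problem is indexable when each arm is, so we consider one arm. An *arm* is a Markov chain $X_0,X_1,\dots$ on a Borel space with a bounded measurable reward function $R$. The $n$th response pays $R(X_{n-1})$ and reveals $X_n$. Fix $0<\delta<1$ and write $H=1/(1-\delta)$.

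At the start of each period $t=0,1,\dots$, the decision maker sees $z=(x,S)$. Here $x$ is the last revealed state and $S$ is the finite set of ages of the outstanding pulls. The decision maker pulls ($u=1$) or rests ($u=0$), and a new pull has age $0$. The responses of the period then arrive, and all remaining ages increase by one. A positive age is *feasible* if a pull can reach it unanswered. Only feasible ages occur in $S$.

We consider two delay mechanisms, both independent of the chain.

- **Ordered delays (Kaplan).** Let $\rho_0,\rho_1,\dots$ be independent copies of a random variable $\rho$ with values in $\{0,1,2,\dots\}$. In period $t$, all pulls of age at least $\rho_t$ are answered, oldest first.
- **Independent delays.** Each pull is answered at age $L$, where the values of $L$ for different pulls are i.i.d. and bounded. Responses may cross over.

The choice $\rho\equiv\ell$ gives the constant-delay model of [3]. The choice $\rho\in\{m,m+1\}$ gives its random-delay model. For ordered delays, write
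$$p_0=P(\rho=0),\qquad p_1=P(\rho=1),\qquad q=P(\rho\ge2),$$
and again let $L$ denote the delay of a single pull.

Start from $(X_0,S)$ and number the pulls chronologically, beginning with the $k=|S|$ outstanding ones. Let $T_n$ be the period of pull $n$. Let $\sigma_n$ be the first period at whose start the $n$th response is known. Either may be infinite, and $\delta^\infty=0$. The *work* of a policy is $W=E\sum_{n>k}\delta^{T_n}$. With a charge $\lambda$ per pull, the objective is
$$\frac1{E\delta^L}\,E\sum_{n\ge1}\delta^{\sigma_n-1}R(X_{n-1})-\lambda W. \tag{1}$$
Dropping the normalizing factor, subsidizing rest instead of charging for pulls, or charging at the time of response only rescales $\lambda$ and the objective or adds a constant. None of these affects indexability (compare [3, Prop. 1]).

Under ordered delays, the $n$th response belongs to pull $n$. For $n>k$, its delay depends only on $\rho_{T_n},\rho_{T_n+1},\dots$, and is independent of $(T_n,X_{n-1})$ given $T_n<\infty$. Hence, up to a constant that does not depend on the policy, (1) equals
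$$E\sum_{n>k}\delta^{T_n}\bigl(R(X_{n-1})-\lambda\bigr). \tag{2}$$

The horizon is infinite unless stated otherwise. In the finite-horizon problem, which we consider only for constant delay, pulls are allowed in periods $0,\dots,N-1$ and all responses are collected. This is the problem with $N+\ell$ steps to go in [3].

### 2.2. Indexability Criterion and Two Reductions

Let $Q^\lambda(z,u)$ be the optimal value when the first action is $u$, and let
$$\Delta^\lambda(z)=Q^\lambda(z,1)-Q^\lambda(z,0).$$

**DEFINITION** (Whittle [13]): *An arm is* indexable *if the set $\{z:\Delta^\lambda(z)\le0\}$ grows from the empty set to the whole state space as $\lambda$ runs from $-\infty$ to $\infty$.*

Under ordered delays, (2) shows that $\Delta^\lambda>0$ for $\lambda<\inf R$ and $\Delta^\lambda<0$ for $\lambda>\sup R$. Indexability then follows if every $\Delta^\lambda(z)$ is nonincreasing in $\lambda$.

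An arm has a *reversal* if $\Delta^{\lambda_1}(z)<0<\Delta^{\lambda_2}(z)$ for some $z$ and some $\lambda_1<\lambda_2$. Such an arm is not indexable, however ties are broken. A failure of monotonicity need not be a reversal, but the first reduction converts it into one. Both reductions apply to all the models of Section 2.1, and they leave the delay mechanism, discount factor, and horizon unchanged.

**PROPOSITION 1:** *Suppose a finite-state arm satisfies $\Delta^{\lambda_1}(x,S)<\Delta^{\lambda_2}(x,S)$ with $\lambda_1<\lambda_2$, and some feasible age exceeds every element of $S$. Then an arm with two additional states has a reversal.*

**PROOF:** See Appendix A. ■

The second reduction allows us to count work along a single sequence of responses. A *scenario problem* has an initial set $S$ with $k=|S|$, side scenarios $1,\dots,I$, and a main scenario $\infty$. Side scenario $i$ is disclosed by the $i$th response, and responses carry no other information. Each scenario has real weights $r_n(i)$ that are eventually constant in $n$. Writing $E_i$ for expectation over the delays when scenario $i$ holds, we maximize
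$$\Phi=\sum_{i\in\{1,\dots,I,\infty\}}\ \sum_{n>k}r_n(i)\,E_i\delta^{T_n}+\mu\,E_\infty\sum_{n>k}\delta^{T_n}. \tag{3}$$
We call the coefficient of $\mu$ the *main work*.

**PROPOSITION 2:** *Suppose that the delays are ordered or that the weights do not depend on $n$. Suppose also that some feasible age exceeds every element of $S$. For $u=0,1$, let $\pi_u$ maximize (3) among policies with first action $u$, for all $\mu$ in a common nonempty open interval. If $\pi_1$ has smaller main work than $\pi_0$, then some finite-state arm has a reversal.*

**PROOF:** See Appendix A. ■

## 3. STRUCTURAL RESULTS

### 3.1. Indexability under Ordered Delays

The criterion is the sign of
$$\kappa=1-\delta+\delta p_1-\delta^2qH.$$
We first show that $\kappa\ge0$ is sufficient.

**PROPOSITION 3:** *Under ordered delays with $\kappa\ge0$, every arm satisfies*
$$\Delta^{\lambda_2}(z)-\Delta^{\lambda_1}(z)\le-(1-\delta)\kappa\,(\lambda_2-\lambda_1)\qquad\text{for all $z$ and all }\lambda_1<\lambda_2 .$$

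**PROOF:** Fix $z=(X_0,S)$ with $k=|S|$, and fix a stationary deterministic policy $\pi$. Let $W_u$ be the work of taking action $u$ and then following $\pi$. We claim that
$$W_1-W_0\ge(1-\delta)\kappa. \tag{4}$$

It suffices to prove (4) conditionally on the whole sequence $X_0,X_1,\dots$, which is independent of the $\rho_t$. Under this conditioning, the pair formed by the number $n$ of pulls made and the set $S'$ of outstanding ages is a time-homogeneous Markov chain, because the action is $\pi(X_{n-|S'|},S')$. Let $w(n,S')\in[0,H]$ be the work of $\pi$ from that pair. Let $f(S')$ be the work from $(k,S')$ when we pull first and then follow $\pi$. Put
$$v=w(k+1,\{1\}),\qquad b=1+\delta p_0\,w(k+1,\emptyset)+\delta p_1v,$$
with $v=0$ if age $1$ is not feasible.

A pull from $(k,S')$ leads to $(k+1,\emptyset)$ if $\rho=0$ and to $(k+1,\{1\})$ if $\rho=1$, whatever $S'$ is. When $S'=\emptyset$, it also leads to $(k+1,\{1\})$ if $\rho\ge2$. Therefore
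$$b\le f(S')\le b+\delta qH,\qquad f(\emptyset)=b+\delta qv. \tag{5}$$

No work accrues before the first pull. Splitting at that pull gives
$$w(k,S')\le b+\delta qH,\qquad w(k,\emptyset)\le b+\delta qv,$$
where the second bound uses the fact that resting leaves $(k,\emptyset)$ unchanged.

Resting at $(k,S)$ leads to $(k,\emptyset)$ whenever $\rho\le1$. Thus
$$W_0\le\delta\bigl[(1-q)(b+\delta qv)+q(b+\delta qH)\bigr].$$
Since $W_1\ge b\ge1+\delta p_1v$ by (5), we obtain
$$W_1-W_0\ge(1-\delta)(1+\delta p_1v)-\delta^2q\bigl((1-q)v+qH\bigr).$$

The right side is affine in $v\in[0,H]$. At $v=H$ it equals $\kappa$. At $v=0$ it equals
$$(1-\delta)(1-\delta qH)(1+\delta qH).$$
Because $p_1\le1-q$, we have $0\le\kappa\le1-\delta q-\delta^2qH=1-\delta qH$. Both endpoint values are therefore at least $(1-\delta)\kappa$, which proves (4).

Problem (2) is a discounted Markov decision problem with bounded rewards and two actions. For each $\lambda$ it has a stationary deterministic optimal policy (Blackwell [2]). The function $Q^\lambda(z,u)$ is a supremum of affine functions of $\lambda$ with slopes in $[-H,0]$, so it is convex and Lipschitz. Taking $u$ and then following the optimal policy attains this supremum, so the corresponding $-W_u$ is a subgradient. By (4), the derivative of $\Delta^\lambda(z)$ is at most $-(1-\delta)\kappa$ for almost every $\lambda$. Integration completes the proof. ■

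For the converse, we build a scenario problem whose optimal policies have marginal main work exactly $\kappa$. In it, a decision maker who expects a response soon waits for it, whereas one who expects it later commits to pulling forever. An early pull brings the response closer and can thereby reduce total work.

**PROPOSITION 4:** *Under ordered delays with $\kappa<0$, some finite-state arm has a reversal.*

**PROOF:** Since $\kappa<0$, we have $q>0$, and age $2$ is feasible.

*Step 1: Constants.* For a pull outstanding at age $a$, let $\tau_a\ge1$ be the number of periods until its response is known. Define
$$s_a(j)=P(\tau_a>j)=\prod_{i=a}^{a+j-1}P(\rho>i),\qquad \beta_a=E\delta^{\tau_a}.$$
The probabilities $s_a(j)$ are nonincreasing in $a$, so $\beta_a$ is nondecreasing. If $m$ is the least support point of $\rho$ with $m\ge2$, then
$$s_1(m-1)=q^{m-1}>q^{m-2}P(\rho>m)=s_2(m-1).$$
Hence $\beta_1<\beta_2$. Set
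$$\gamma=(\beta_2-\beta_1)/2,\qquad \theta=1-\beta_1-\gamma.$$

Next we choose $j\ge0$ and $C>0$ so that the numbers $c_a=C\delta^js_a(j)$ satisfy
$$c_2>\gamma,\qquad c_a<\gamma\ \text{ for all feasible }a\ge3. \tag{6}$$
If $P(\rho\ge3)=0$, take $j=0$ and $C=2\gamma$. Otherwise, let $j+2$ be the least support point of $\rho$ that is at least $3$. Then
$$s_2(j)=P(\rho>2)^j>P(\rho>2)^{j-1}P(\rho>j+2)=s_3(j),$$
so a suitable $C$ exists. Finally, let $K=CH$ and $A=3H$, and restrict $\mu$ to the interval
$$0<\mu H<\min\{\gamma,\,c_2-\gamma\}. \tag{7}$$

*Step 2: The scenario problem.* Take $S=\{1\}$, so that pull $1$ is outstanding at age $1$ and the first new pull is pull $2$. With two side scenarios, choose the weights so that
$$\Phi=E_\infty\Bigl[A\delta^{T_2}-(\theta+K\delta^j)\delta^{T_3}+K\delta^{T_{3+j}}+\mu\sum_{n\ge2}\delta^{T_n}\Bigr]-C\,E_1\delta^{T_{3+j}}+E_2\delta^{T_3}.$$
Once scenario $1$ is disclosed, it is optimal to stop pulling. Once scenario $2$ is disclosed, it is optimal to make pull $3$ immediately if it has not been made. Before disclosure, each side scenario runs exactly like the main one. The last two terms can therefore be replaced by
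$$E_\infty\bigl[-C\delta^{T_{3+j}}\mathbf 1\{T_{3+j}<\sigma_1\}+\delta^{\min(T_3,\sigma_2)}\bigr].$$

*Step 3: After pull 3.* It is optimal to pull in every period after $T_3$. This clearly maximizes the term in $\mu$. If $j\ge1$, one other term is affected, namely
$$\bigl(K-C\mathbf 1\{T_{3+j}<\sigma_1\}\bigr)\delta^{T_{3+j}}.$$
Since $K-C=\delta K$, this term is also maximized, on every path, by the earliest choice of $T_{3+j}$.

Substitute $T_{3+i}=T_3+i$ for all $i\ge0$ and condition on the information available at $T_3$. This gives
$$\Phi=E_\infty\bigl[(A+\mu)\delta^{T_2}+\delta^{\sigma_2}+\delta^{T_3}g\bigr],\qquad g=1-\beta-\theta+\mu H-c. \tag{8}$$
Here $\beta=\beta_a$ if pull $2$ is outstanding at age $a$ in period $T_3$, and $\beta=1$ if it has been answered. Likewise, $c=c_a$ if pull $1$ is outstanding at age $a$, and $c=0$ if it has been answered.

*Step 4: The time of pull 3.* The quantity $1-\beta-\theta$ equals $\gamma$ when pull $2$ is outstanding at age $1$. Otherwise it is at most $-\gamma$. In periods $t\ge1$, pull $1$ has been answered or has age at least $2$. By (6) and (7), $g>0$ when
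$$\text{pull 2 is outstanding at age 1, and pull 1 is not outstanding at age 2,} \tag{9}$$
and $g<0$ in all other cases. Condition (9) can hold only in period $T_2+1$. It is thus optimal to make pull $3$ in that period if (9) holds, and otherwise never to make it in the main scenario.

*Step 5: The time of pull 2.* We have $\mu\le1$ and $g\le2\gamma\le1$. By (8), making pull $2$ in period $t$ and continuing as in Step 4 has conditional value between $\delta^tA$ and $\delta^t(A+3)$. Since $A>\delta(A+3)$, pull $2$ is made at the first opportunity. So $T_2=0$ if the first action is to pull, and $T_2=1$ if it is to rest.

*Step 6: Main work.* The two optimal policies just found do not depend on $\mu$.

If $T_2=0$, condition (9) requires that period $0$ answer pull $1$ but not pull $2$. This is the event $\rho_0=1$, so the main work is $1+\delta p_1H$.

If $T_2=1$, then in period $2$ pull $1$ has been answered or has age $3$. Condition (9) is the event $\rho_1\ge1$, so the main work is $\delta+\delta^2(p_1+q)H$.

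The difference is
$$1-\delta+\delta p_1H-\delta^2(p_1+q)H=\kappa<0,$$
and Proposition 2 applies. ■

We can now state the main result.

**THEOREM 1:** *Consider ordered delays over an infinite horizon, and let*
$$\delta^*=\frac{2}{2-p_1+\sqrt{p_1^2+4q}}.$$
*For $0<\delta<1$, the following are equivalent.*

*(a) Every arm is indexable.*

*(b) Every finite-state arm is indexable.*

*(c) For every arm and every state $z$, $\Delta^\lambda(z)$ is nonincreasing in $\lambda$.*

*(d) $\delta^2q\le(1-\delta)(1-\delta+\delta p_1)$; that is, $\delta\le\delta^*$.*

*If $\delta<\delta^*$, then each state of each arm has exactly one charge at which both actions are optimal.*

**PROOF:** With $y=(1-\delta)/\delta$, we have $(1-\delta)\kappa/\delta^2=y^2+p_1y-q$. Solving the quadratic shows that $\kappa$ has the sign of $\delta^*-\delta$. Proposition 3 gives (d)⇒(c), Section 2.2 gives (c)⇒(a), and (a)⇒(b) is immediate. Proposition 4 gives (b)⇒(d). If $\kappa>0$, then $\Delta^\lambda(z)$ is continuous, is strictly decreasing, and takes both signs, so it has exactly one zero. ■

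Three cases deserve mention. First, $\delta^*=1$ exactly when $\rho\le1$ almost surely. Second, $\delta^*=1/2$ exactly when $\rho\ge2$ almost surely. Every other law therefore guarantees indexability beyond $1/2$, however heavy its tail. Third, if responses are never immediate, then $p_1=1-q$ and $q=P(L\ge2)$, so
$$\delta^*=\frac1{1+P(L\ge2)}.$$

### 3.2. Indexability over a Finite Horizon

Proposition 3 relies on stationarity. With a deadline, even a one-period delay can cause a reversal.

**THEOREM 2:** *Consider a constant delay $\ell\ge1$ with $N\ge1$ decisions remaining. Every arm is indexable if and only if*
$$N\le\ell+1\qquad\text{or}\qquad\sum_{t=1}^{N-1}\delta^t\le1.$$
*When both conditions fail, some finite-state arm has a reversal.*

**PROOF:** See Appendix B. ■

The criterion is inherited by smaller $N$, so it also characterizes indexability at all stages of the horizon.

### 3.3. Indexability under Delays That Cross Over

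Caro and Yoo [3, Prop. B.2] give a finite-horizon example with crossovers in which $\Delta^\lambda$ increases between two values of $\lambda$. Both reported values of $\Delta^\lambda$ are positive, so they do not exhibit a reversal. The next theorem decides, for every bounded law, whether indexability is guaranteed at all discount factors.

**THEOREM 3:** *Consider independent delays over an infinite horizon, and let $M<\infty$ be the largest support point of $L$. Every arm is indexable for every $\delta\in(0,1)$ if and only if $M\le1$. If $M\ge2$, put*
$$s=\prod_{i=1}^MP(L\ge i)>0,\qquad h=P(L=1\mid L\ge1)<1.$$
*Then some finite-state arm has a reversal whenever*
$$s\,(\delta^{3M+1}-h)>M(1-\delta), \tag{10}$$
*and hence for every $\delta$ sufficiently close to $1$.*

**PROOF:** See Appendix C. ■

## 4. NUMERICAL WORK

### 4.1. Critical Discount Factors

Table 1 evaluates Theorem 1 for several laws.

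**TABLE 1.** Critical Discount Factors for Ordered Delays.

| Law of $\rho$ | $\delta^*$ |
|---|---|
| Any law on $\{0,1\}$ | $1$ |
| $p_1=0.95$, $q=0.05$, arbitrary tail | $20/21$ |
| $P(\rho=i)=2^{-i-1}$, $i\ge0$ | $8/(7+\sqrt{17})\approx0.719$ |
| Uniform on $\{1,2\}$ | $2/3$ |
| Uniform on $\{0,2\}$ | $2-\sqrt2\approx0.586$ |
| Any law on $\{2,3,\dots\}$ | $1/2$ |

### 4.2. A Five-State Arm

The following counterexample to [3, Thm. 1] can be checked without our reductions. Take a constant delay $\ell=2$, take $\delta=0.9$, and use the arm in Table 2.

**TABLE 2.** An Arm with a Reversal.

| State | Reward | Next state |
|---|---|---|
| $\mathsf a$ | $0$ | $\mathsf b$ or $\mathsf d$, equally likely |
| $\mathsf b$ | $100$ | $\mathsf c$ or $\mathsf e$, equally likely |
| $\mathsf c$ | $-1050$ | $\mathsf e$ |
| $\mathsf d$ | $-74$ | $\mathsf d$ |
| $\mathsf e$ | $100$ | $\mathsf e$ |

Start from $z=(\mathsf a,\{1\})$, so that $X_1$ becomes known in period $2$. We use objective (2) with $0\le\lambda\le1$. Once $X_1=\mathsf d$ is known, the value is $0$.

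Suppose $X_1=\mathsf b$ is known and exactly two pulls have been made. After a third pull it is optimal to pull forever. Doing so yields $1000-10\lambda$ in total if $X_2=\mathsf e$, and $-150-10\lambda$ if $X_2=\mathsf c$. Making pull $3$ without knowing $X_2$ is therefore worth $425-10\lambda$.

- If pull $2$ has age $2$, waiting is worth $450-4.5\lambda$, so waiting is optimal.
- If pull $2$ has age $1$, waiting is worth $405-4.05\lambda$, so pulling is optimal.

It follows that, with $X_1=\mathsf b$ known and only one pull made, the value is $100-\lambda+0.9(425-10\lambda)=482.5-10\lambda$.

Pull $2$ has expected net reward $13-\lambda$ if it is made before $X_1$ is known. The values in period $1$ are thus as follows.

| Action in period 0 | Pull in period 1 | Rest in period 1 |
|---|---|---|
| Pull | $\tfrac12(-74-\lambda)+\tfrac12(425-10\lambda)$ | $0.45(450-4.5\lambda)$ |
| Rest | $13-\lambda+0.45(425-10\lambda)$ | $0.45(482.5-10\lambda)$ |

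Resting is better in both rows. Hence
$$Q^\lambda(z,1)=195.25-2.8225\lambda,\qquad Q^\lambda(z,0)=195.4125-4.05\lambda,$$
and $\Delta^\lambda(z)=1.2275\lambda-0.1625$. Resting is strictly optimal at charge $0$, and pulling is strictly optimal at charge $1$.

The gap in [3] lies in the coupling used to prove its Proposition 2. There, System B must repeat the first $\ell$ decisions of System A. The last of these, $u^*_\ell$, is taken after System A has seen the response $w_{\ell+1}$ but one period before System B sees it. The imitating policy is therefore not admissible in general.

## 5. CONCLUSION

For Kaplan's delay process over an infinite horizon, a single inequality decides whether all arms are indexable. Under both delay mechanisms studied here, the infinite-horizon guarantee holds at all discount factors exactly when no response takes more than one period. The absence of crossovers is not enough.

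Two questions remain. Theorem 3 does not identify the exact range of discount factors for independent delays that cross over. Moreover, our criteria concern all arms at once, and a particular family may remain indexable above $\delta^*$. In that range, the Beta-Bernoulli arms used in the computations of [3] require a separate verification.

## APPENDIX A. The Two Reductions

**PROOF OF PROPOSITION 1:** Choose a real number $c$ with
$$\Delta^{\lambda_1}(x,S)+c<0<\Delta^{\lambda_2}(x,S)+c.$$
Add an absorbing state $y$ with reward $c/\varepsilon$, so that $\Delta^\lambda(y,S)=c/\varepsilon-\lambda$. Add also a state $x^*$ with reward $0$, which moves to $y$ with probability $\varepsilon$ and to $x$ otherwise.

Suppose first that there is a largest feasible age $a$. A pull of that age is certain to be answered in period $0$, and we may count its response first. Starting from $(x^*,S\cup\{a\})$ then amounts to starting from a random one of $(x,S)$ and $(y,S)$, and learning which only after the first action. Therefore
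$$\Delta^\lambda(x^*,S\cup\{a\})=(1-\varepsilon)\Delta^\lambda(x,S)+c-\varepsilon\lambda. \tag{11}$$
For small $\varepsilon$, the right side is negative at $\lambda_1$ and positive at $\lambda_2$.

Otherwise the delays are ordered and $\rho$ is unbounded. Fix such an $\varepsilon$, and let $a$ exceed every element of $S$. The same description of the first transition holds outside the event $\rho_0>a$. For fixed $\lambda$, the values in (2) are bounded uniformly over states. So (11) holds up to an error $O(P(\rho>a))$, and any sufficiently large $a$ gives a reversal. ■

**PROOF OF PROPOSITION 2:** Draw a scenario $\Theta$ with probabilities $\nu(i)=\varepsilon$ for $i\le I$ and $\nu(\infty)=1-I\varepsilon$. Choose $n_0\ge I$ such that the weights are constant for $n>n_0$. Let $X_n$ record $\min(n,n_0)$, together with $\Theta$ if $\Theta\le n$ and a blank symbol otherwise. This is a finite Markov chain, and for each $n$ the value $X_n$ determines $X_0,\dots,X_n$. Define its rewards by
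$$R(X_{n-1})=E\bigl[r_n(\Theta)/\nu(\Theta)\bigm|X_{n-1}\bigr].$$

It suffices to consider deterministic policies, and the set of these does not depend on $\varepsilon$. Under any such policy, $T_n$ and $\sigma_n$ are functions of $X_0,\dots,X_{n-1}$ and the delays. Consequently
$$E\bigl[\delta^{T_n}R(X_{n-1})\bigr]=\sum_ir_n(i)\,E_i\delta^{T_n},$$
and the same identity holds with $\sigma_n$ in place of $T_n$.

For ordered delays, the reward part of (2) is thus the first term of (3). For independent delays, summing over pulls instead of responses gives
$$\frac1{E\delta^L}E_i\sum_{n\ge1}\delta^{\sigma_n-1}=\text{constant}+E_i\sum_{n>k}\delta^{T_n}.$$
When the weights do not depend on $n$, the reward part of (1) is therefore again the first term of (3), up to a constant.

The work of any policy differs from its main work by at most $I\varepsilon H$. As $\varepsilon\to0$, it follows that
$$\Delta^{-\mu}(X_0,S)\longrightarrow\Phi(\pi_1)-\Phi(\pi_0)$$
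for each $\mu$ in the given interval. By hypothesis, the limit is strictly decreasing in $\mu$, and hence strictly increasing in $\lambda=-\mu$. Fix two values of $\mu$, take $\varepsilon$ small, and apply Proposition 1. ■

## APPENDIX B. The Finite Horizon

**PROOF OF THEOREM 2:** *Sufficiency.* By the subgradient argument in Proposition 3, it suffices to find, for each $\lambda$ and each initial state, optimal continuations whose works satisfy $W_1\ge W_0$. If $\sum_{t=1}^{N-1}\delta^t\le1$, then $W_1\ge1\ge W_0$.

Suppose instead that $N\le\ell+1$. No response to a new pull is known in time for any decision, so the information available in each period does not depend on the policy. By (2), the problem is a Markov decision problem whose state consists of the period, the last revealed state, and the number of pulls made. Choose a deterministic optimal policy in these variables.

Run two copies on the same chain, one pulling first and the other resting first. The first copy begins one pull ahead. Its lead changes by at most one per period, and the copies agree from the moment the lead is zero. Each pull is thus made no later in the first copy than in the second, so $W_1\ge W_0$.

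*Necessity.* Suppose $N\ge\ell+2$ and $\sum_{t=1}^{N-1}\delta^t>1$. Put
$$m=N-\ell\ge2,\qquad\gamma=\delta^{N-1}/2,\qquad\theta=\delta^{m-2}-\gamma\ge\gamma,\qquad A=2H/\delta.$$
Take $S=\emptyset$ and one side scenario. For $0<\mu<\gamma/N$, let
$$\Phi=E_\infty\Bigl[A\delta^{T_1}-\theta\delta^{T_2}+\mu\sum_{n\ge1}\delta^{T_n}\Bigr]+E_1\delta^{T_m}.$$
The terms other than $A\delta^{T_1}$ total at most $2$, and their total is nonnegative if pull $2$ is never made. Since $A\delta(1-\delta)=2$, it is optimal after an initial rest to take $T_1=1$. After an initial pull, $T_1=0$. In both cases $\sigma_1=T_1+\ell+1\le\ell+2$.

Suppose pull $2$ is made in a period $t<\sigma_1$. It is then optimal to pull in all remaining periods. Pull $m$ occurs in period $t+m-2\le N-1$. The payoff beyond that of pull $1$ is
$$\gamma\delta^t+\mu\sum_{i=t}^{N-1}\delta^i,$$
which lies in $(0,2\gamma)$ and decreases with $t$.

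Suppose instead that pull $2$ is not made before $\sigma_1$. In the main scenario it is then best never to make it, since $\theta>\mu N$. In the side scenario, the earliest period for pull $m$ is $\sigma_1+m-2=T_1+N-1$. The best payoff beyond that of pull $1$ is thus $\delta^{N-1}=2\gamma$ if $T_1=0$, and $0$ if $T_1=1$.

After an initial pull, the optimal policy therefore waits, and its main work is $1$. After an initial rest, it pulls in all of the periods $1,\dots,N-1$, and its main work exceeds $1$. Age $\ell$ is feasible, so Proposition 2 gives a reversal. ■

## APPENDIX C. Independent Delays

**PROOF OF THEOREM 3:** If $M\le1$, the mechanism coincides with ordered delays in which $\rho$ is distributed as $L$. Theorem 1 applies with $\delta^*=1$. Suppose now that $M\ge2$.

*Step 1: The scenario problem.* Take $S=\{1\}$, $I=M+2$, and $\eta=(1-\delta)/4$. Use the following weights, which do not depend on $n$:
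$$r(2)=\eta^2,\qquad r(i)=-\eta^i\quad(1\le i\le I,\ i\ne2),\qquad r(\infty)=0.$$
Let $0<\mu<\eta^{I+1}$, and call the number of responses received the *level*. We claim that, while no side scenario has been disclosed, it is optimal to pull exactly when the level is $1$ or at least $I$.

Measure losses from the full-information value $H(\sum_ir(i)^++\mu)$, where $r^+$ and $r^-$ denote positive and negative parts. A disclosed side scenario causes no further loss, since we can then always pull or always rest according to the sign of its weight. Before disclosure, a period at level $n$ loses $\sum_{i>n}r(i)^-$ if we pull and $\sum_{i>n}r(i)^++\mu$ if we rest.

At levels $n\ge I$, pulling loses nothing. At a level $n<I$, the claimed action loses at most $\sum_{i\ge n+2}\eta^i\le2\eta^{n+2}$. Levels never decrease, so the claimed policy loses at most $2H\eta^{n+2}=\eta^{n+1}/2$ in total from that point. The other action loses at least $\eta^{n+1}$ immediately. This proves the claim.

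*Step 2: Main work after an initial rest.* Call a run *long* if the total number of pulls, including the initially outstanding one, reaches $M+2$. In a long run, the level eventually reaches $I$ and pulling continues forever. Any other run has at most $M$ new pulls.

After an initial rest, the first response becomes known in a period $t_0\le M$, with nothing else outstanding. Pulls are then made in all of the periods $t_0,\dots,t_0+M$, provided that the pull in period $t_0+i$ has delay at least $M-i$ for each $0\le i<M$. This event has probability $s$. On it, all $M+2$ responses are known by period $3M+1$. The main work is therefore at least $s\delta^{3M+1}H$.

*Step 3: Main work after an initial pull.* A long run now requires $M$ further pulls at level $1$. These occur in consecutive periods $t_0,\dots,t_0+M-1$, with $t_0\ge1$.

The response to the initially outstanding pull is known by period $M$. The response to the pull made in period $0$ is known by period $M+1$. The level can thus equal $1$ in period $t_0+M-1$ only if $t_0=1$. In that case, all of the following must hold:

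- the initially outstanding pull has delay $1$;
- the pull made in period $0$ has delay $M$;
- the pull made in period $i$ has delay at least $M-i$, for $1\le i<M$.

These requirements have joint probability $hs$, so the main work is at most $M+hsH$.

Under (10), $M+hsH<s\delta^{3M+1}H$. Age $M\ge2$ is feasible, so Proposition 2 gives a reversal. ■
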